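# Meeting Feasible Hit Rate and Cache Size Targets with Adaptive TTLs Beyond Markov Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The f-TTL cache of Basu, Sundarrajan, Ghaderi, Shakkottai and Sitaraman adapts two time-to-live (TTL) values to a hit rate target and a cache size target. Their theorem assumes Markov renewal traffic, gives no rate, and allows the limiting size to miss a feasible target. We give a new adaptation rule, b-TTL, for bounded object sizes and requests that do not react to the cache. It meets both targets almost surely on every request sequence on which a fixed TTL pair meets them, under two conditions: only $o(n)$ of the first $n$ requests fall within one maximum TTL, and inter-request times do not accumulate just above the TTLs of that pair. Both conditions hold for stationary ergodic traffic, and the second cannot be dropped. In the Markov renewal model with a locally bounded inter-arrival density, the error is $O(n^{-1/2}\log^2 n)$ and the TTLs converge. We also consider epochs of $N$ requests with moderate bursts, in which a fixed pair from a grid of mesh $\varepsilon^2$ tracks the targets to within $\varepsilon N$, where $N^{-1/2}\log_2N\le\varepsilon\le 1/2$. There b-TTL has error $O(\varepsilon\sqrt{\log(1/\varepsilon)}+N^{-1/2}\log^2N)$ per request with high probability. For object hit rate, no online timer algorithm improves the order of the first term.

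## I. Introduction

A content delivery network would like to promise each content provider a hit rate and an amount of cache space. A TTL cache offers a way to control both, since longer timers yield more hits and use more space. The right timers depend on the traffic, which is unknown and changes over time, so they must be learned online.

Basu et al. [1] proposed two algorithms for this task. The first, d-TTL, adapts one timer to a hit rate target $h^*$. The second, f-TTL, adapts a pair of timers to $h^*$ and to a normalized size target $s^*$. A target is feasible if some fixed timers attain it. Their main theorem states that the timers converge and the hit rate tends to $h^*$, for feasible targets away from the boundary.

**Limits of the existing guarantee.** For the size, that theorem gives three alternatives: the limit equals $s^*$, exceeds it, or falls below it. Excess size is ruled out only for Poisson arrivals with independent labels and object sizes that are monotone in popularity. The theorem needs finitely many recurring objects driven by a Markov chain, while all other objects almost never repeat within a TTL. It gives no convergence rate.

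### A. Main Contributions

We keep the two-timer policies of [1] and replace the adaptation rule by a new one, b-TTL (balanced TTL). Throughout, object sizes are bounded above and below, and the requests do not depend on the algorithm's random choices. The *backlog* of a request is the number of earlier requests within one maximum TTL of it.

1) **Both targets, without a stochastic model.** Suppose the backlog is $o(n)$ and the target is attained by a *regular* pair, that is, one whose TTLs have no accumulation of inter-request times just above them. Then b-TTL attains exactly $h^*$ and $s^*$ (Theorem 1). This covers every feasible target under stationary ergodic traffic and under the model of [1] (Corollary 1). Without regularity, no online timer algorithm has this guarantee (Proposition 1).

2) **A rate for Markov traffic.** In the model of [1] with a locally bounded inter-arrival density, both errors are $O(n^{-1/2}\log^2n)$ almost surely, and the TTL pair converges (Corollary 1).

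3) **The price of adaptation.** Consider an epoch of $N$ requests with average backlog at most $2\varepsilon^2N$, in which a grid pair tracks the target to within $\varepsilon N$. For large $N$ and $N^{-1/2}(\log_2N)^{3/2}\le\varepsilon\le1/2$, b-TTL has error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ per request with high probability. For object hit rate this order is optimal in the worst case, even among algorithms that are told when each requested object will next be requested (Theorem 2).

### B. Notations

The Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm. For a probability vector $p$, we write $p\cdot G=\sum_ip_iG(i)$ and $H(p)=-\sum_ip_i\log p_i$. A *level* is a number in $\{1,\frac12,\frac14,\dots\}$. We set $\psi(\varepsilon)=\varepsilon\sqrt{\log(e/\varepsilon)}$ and abbreviate "almost surely" as a.s.

## II. System Model and Definitions

Content types do not interact in a TTL cache. We therefore describe one type, and run a separate copy of the algorithm for each type. Units are chosen so that the maximum TTL is $1$ and object sizes lie in $[w_{\min},1]$, with $w_{\min}>0$.

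### A. Content Request Model

Request $l=1,2,\dots$ arrives at time $A(l)$, which is nondecreasing in $l$, and asks for an object of size $w(l)$. Let $X_{pre}(l)$ be the time since the previous request for that object and $X_{suc}(l)$ the time until the next. Either is $\infty$ if there is no such request. The backlog is
$$b(l)=\#\{j<l:\ A(l)-A(j)\le1\}.$$
The sequence is arbitrary and fixed in advance. Random traffic is independent of the algorithm's random choices and is handled by conditioning.

For comparison, we record the parts of the model of [1] that we use.

**Assumption 1 (Markov renewal traffic).** The inter-arrival times of all types together are i.i.d. with density $f$. An independent finite irreducible Markov chain assigns to each request either a recurring object or the class of rare objects of some type. Rare objects of one type have equal size. Almost surely, only $O(\sqrt m)$ of the first $m$ requests ask for a rare object of the type under study less than one time unit after its previous request.

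### B. Hit Rate and Normalized Size

An *online timer algorithm* chooses $\tau(l)\in[0,1]$ at request $l$, using the requests seen so far and its own randomness. The object stays cached for the *residence time* $\min\{X_{suc}(l),\tau(l)\}$. Its next request is a hit if $X_{suc}(l)\le\tau(l)$, and we credit that hit to request $l$.

Put $\widehat w(l)=1$ for object hit rate and $\widehat w(l)=w(l)$ for byte hit rate. Let $h(n)$ be the $\widehat w$-weighted fraction of hits among the first $n$ requests. The normalized size $s(n)$ is the time integral of cached bytes up to $A(n)$, divided by $\sum_{l\le n}w(l)$.

For a target $(h^*,s^*)\in[0,1]^2$, define $e(n)=|h(n)-h^*|+|s(n)-s^*|$ and
$$g_l(\tau)=\tfrac12\Big(\widehat w(l)\big[h^*-\mathbf 1\{X_{suc}(l)\le\tau\}\big],\ \ w(l)\big[\min\{X_{suc}(l),\tau\}-s^*\big]\Big).$$
The two coordinates measure hit deficit and size excess. We have $|g_l(\tau)|\le1$. As $\tau$ varies, each coordinate stays in an interval of length $1/2$.

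Let $S_n=\sum_{l\le n}g_l(\tau(l))$. This sum also counts hits and residence that occur after request $n$. These come from requests with $A(l)\ge A(n)-1$, of which there are at most $b(n)+1$. Hence
$$\frac{|S_n|-b(n)-1}{n}\le e(n)\le\frac{3|S_n|+2b(n)+2}{w_{\min}\,n}.\tag{1}$$
The same bounds hold if the size is measured at any time between $A(n)$ and $A(n+1)$.

### C. Design Objective

Let $\Theta=\{(\theta,\theta^s):0\le\theta^s\le\theta\le1\}$. A pair $\pi=(\theta,\theta^s)$ assigns the timer
$$\tau_\pi(l)=\begin{cases}\theta,&X_{pre}(l)\le\theta,\\ \theta^s,&\text{otherwise.}\end{cases}$$
This is f-TTL with its parameters frozen, and the diagonal $\theta=\theta^s$ gives d-TTL. Write $g_l(\pi)=g_l(\tau_\pi(l))$. The objective is to make $e(n)\to0$ when some unknown fixed pair does so. As in [1], the size target is given, and we do not minimize over it.

## III. Balanced TTL Algorithm

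### A. Structure

At request $l$, b-TTL draws a pair $\pi(l)$ and sets the timer $\tau_{\pi(l)}(l)$. It keeps the metadata of every request for one time unit. This reveals the whole function $g_j(\cdot)$ one time unit after request $j$. In particular, $g_j$ is known at request $l$ for all $j<l-b(l)$.

Below we define a *planned distribution* $p^{(l)}$ on $\Theta$, which depends only on $g_1,\dots,g_{l-1}$ and $b(1),\dots,b(l)$. The algorithm draws
$$\pi(l)\sim p^{(l-b(l))},$$
independently for each $l$. It is therefore online.

Epoch $k\ge1$ consists of the $N=2^k$ requests $I_k=\{2^k-1,\dots,2^{k+1}-2\}$. The *discrepancy* of a pair in this epoch is
$$\Delta_k(\pi)=\max_{\text{intervals }I\subseteq I_k}\Big|\sum_{l\in I}g_l(\pi)\Big|.$$
Let $\Theta_\delta=\Theta\cap(\delta\mathbb Z)^2$, and let $\eta_k$ be the smallest level that is at least $\min\{1,k/\sqrt N\}$. Thus $N^{-1/2}\le\eta_k\le2k/\sqrt N$.

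### B. Key Insights

**Balancing.** The direction in which a timer should move depends on the traffic, so b-TTL compares many candidate pairs. It plays the mixture that maximizes a potential. The potential contains the squared distance between the algorithm's cumulative error and the mixture's. Playing that mixture leaves the distance unchanged, so the maximum grows only at second order. The squared distance is convex in the mixture, but an entropy term makes the potential concave.

**Scouts.** The grid resolution needed for a given accuracy is unknown. For each level, a scout searches through all dyadic pairs and moves on whenever its current pair fails.

**An anchor.** Many pairs may attain the same target. To keep the TTLs from wandering among them, the algorithm first tries candidates near an anchor point.

### C. Adapting the TTL Pair

**Scouts.** Fix a list in which every pair in $\Theta$ with dyadic rational coordinates occurs infinitely often. Each level $\varepsilon$ has a pointer into this list, initially at its first entry. Let $\sigma_k(\varepsilon)$ be the entry it points to during epoch $k$. After that epoch, the pointer advances by one if $\varepsilon\ge\eta_k$ and $\Delta_k(\sigma_k(\varepsilon))>\varepsilon N$. Set
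$$P_k(\varepsilon)=\Theta_{\varepsilon^2}\cup\{\sigma_k(\varepsilon)\}.$$

**Anchor.** Distances between pairs are in the maximum norm. Fix a continuous surjection $\gamma:[0,1]\to[0,1]^2$, such as the Hilbert curve. Let $F_k$ be the set of points of $[0,1]^2$ at distance at most $\eta_k^2$ from some $\pi\in\Theta_{\eta_k^2}$ with $\Delta_k(\pi)\le\eta_kN$.

Start with $E_0=[0,1]^2$. Set $E_k=E_{k-1}\cap F_k$ if this is nonempty, and otherwise *reset* $E_k=[0,1]^2$. These sets are compact. The anchor of epoch $k$ is
$$a_k=\gamma\big(\min\gamma^{-1}(E_{k-1})\big).$$

**Stages.** A stage has a finite set of candidates and a tolerance $D$. With $q_k=\lceil\sqrt k\rceil$, epoch $k$ uses the following stages in order:

1. *Local stages* $j=1,\dots,q_k$ have $D=\eta_kN$. Their candidates are the points of $\Theta_{\eta_k^2}$ at distance at most $j/q_k$ from $a_k$.
2. *Global stages* $\varepsilon=\eta_k,2\eta_k,4\eta_k,\dots,1$ have $D=\varepsilon N$ and candidates $P_k(\varepsilon)$.

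Let $l_0$ be the first request offered to a stage. A candidate $\pi$ is *active* at $l$ if $|\sum_{j=l_0}^{m}g_j(\pi)|\le D$ for all $l_0\le m<l$. The stage takes request $l$ if some candidate is active at $l$ and $\sum_{j=l_0}^lb(j)\le2D^2$. Otherwise it closes, and $l$ is offered to the next stage. The last stage never closes, because it has $D=N$ and $b(j)<2N$.

**Weights.** Number the requests of a stage $t=1,2,\dots$ and its candidates $i=1,\dots,K$. Put $\rho=D\sqrt{1+\log K}$. Let $d_t(i)$ be $0$ if $i$ is active at step $t$ and $1$ otherwise, and let $z_t(i)=(1-d_t(i))g_t(i)$. Define
$$G_t=\sum_{j\le t}z_j,\qquad M_t=\sum_{j\le t}d_j,\qquad Q_t=\sum_{j\le t}p_j\cdot z_j,\qquad \Lambda_t=\sum_{j\le t}p_j\cdot d_j .$$
For $t\ge0$, the planned distribution $p_{t+1}$ is the probability vector that maximizes
$$\Phi_t(p)=\tfrac12|Q_t-p\cdot G_t|^2+\rho\,(\Lambda_t-p\cdot M_t)+8D^2H(p).\tag{2}$$

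## IV. Analysis of the Balanced TTL Algorithm

**Definition 1.** A pair *attains* the target if using it at every request gives $e(n)\to0$. The target is *feasible* if some pair in $\Theta$ attains it. For random traffic, one deterministic pair must attain it a.s.

For $\pi=(\theta,\theta^s)$, let
$$\Gamma_n(\pi,\delta)=\#\big\{l\le n:\ X_{suc}(l)\le1,\ \ X_{suc}(l)\in(\theta,\theta+\delta]\cup(\theta^s,\theta^s+\delta]\big\}.$$

**Definition 2.** A pair is *regular* if $\lim_{\delta\downarrow0}\limsup_n\Gamma_n(\pi,\delta)/n=0$. It is *steady* if
$$\Big|\sum_{l\le n}g_l(\pi)\Big|+\Gamma_n(\pi,n^{-1/2})=o(\sqrt n\log n).$$

**Definition 3.** For a level $\varepsilon$, epoch $k$ is *$\varepsilon$-feasible* if $\sum_{l\in I_k}b(l)\le2(\varepsilon N)^2$ and some $\pi\in\Theta_{\varepsilon^2}$ has $\Delta_k(\pi)\le\varepsilon N$.

### A. Main Results

**Theorem 1.** *Fix a request sequence and either notion of hit rate.*

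*(a) If $b(n)=o(n)$ and a regular pair attains the target, then under b-TTL, $h(n)\to h^*$ and $s(n)\to s^*$ a.s.*

*(b) If $b(n)=o(\log^2n)$ and some pair is steady, then $e(n)=O(n^{-1/2}\log^2n)$ a.s., and the TTL pair $\pi(l)$ converges.*

**Corollary 1.** *Let the target be feasible. Then b-TTL has $h(n)\to h^*$ and $s(n)\to s^*$ a.s. in each of the following cases.*

1. *All arrival times are multiples of a fixed clock tick, and $b(n)=o(n)$.*
2. *The sequence $(A(l+1)-A(l),X_{suc}(l))_{l\ge1}$ is stationary and ergodic, and the inter-arrival times are not a.s. zero.*
3. *Assumption 1 holds.*

*In case 3, if $f$ is bounded on $[0,1]$, then a.s. $e(n)=O(n^{-1/2}\log^2n)$ and $\pi(l)$ converges.*

The proof in [1] treats $f$ as an absolutely continuous function, and such a function is bounded on $[0,1]$. In that setting, Corollary 1 replaces the three alternatives for the size by the first one alone and adds a rate. It needs no margin between the feasible pair and the maximum TTL.

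**Proposition 1.** *For every online timer algorithm there is a sequence with unit sizes and $b(n)\le2$ on which the target $(1/21,1/21)$ is feasible, but $e(n)\not\to0$ with positive probability.*

**Theorem 2.** *There are absolute constants $c,C,k_0>0$ such that the following hold for all $k\ge k_0$, $N=2^k$, and levels $\varepsilon\in[k/\sqrt N,1/2]$.*

*(a) If epoch $k$ is $\varepsilon$-feasible, then with probability at least $1-4e^{-2k^2}$, b-TTL satisfies*
$$\max_{n\in I_k}\Big|\sum_{l\in I_k,\ l\le n}g_l(\pi(l))\Big|\le C\big(N\psi(\varepsilon)+k^2\sqrt N\big).\tag{3}$$

*(b) Consider object hit rate, sizes in $[1/4,1]$ and the target $(1/2,1/16)$. For every online timer algorithm there is a sequence for which epoch $k$ is $\varepsilon$-feasible and some coordinate of $\mathbb E\sum_{l\in I_k}g_l(\tau(l))$ is at least $cN\psi(\varepsilon)$. This holds even if the algorithm knows $\varepsilon$ and is told $X_{suc}(l)$ at request $l$.*

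Part (b) forces a hit deficit or a size excess, so it also applies when doing better than a target is not penalized. The two bounds match for $\varepsilon\ge k^{3/2}/\sqrt N$.

*Remark 1 (One timer).* Replace $\Theta$ by its diagonal and delete the size terms from $g_l$ and $e(n)$. The proofs of Theorem 1, Corollary 1 and Theorem 2(a) are unchanged. This gives the corresponding results for the problem addressed by d-TTL.

*Remark 2 (f-TTL does not satisfy Theorem 1).* For $h^*=1/2$ and unit sizes, f-TTL raises $\theta$ by half a step on a miss and lowers it by half a step on a hit, within $[0,1]$. The steps decrease to zero and have infinite sum. It sets $\theta^s=\theta$ whenever $\theta\ge1-\epsilon_f/2$, for a small parameter $\epsilon_f$.

Request new objects once each until $\theta=1$ and the step is at most $\epsilon_f$. Afterwards, request each new object twice, a time $x$ apart, with a pause of $2$ between objects. The regular pair $(x,x)$ attains the target $(1/2,x)$. Under f-TTL, each decrease of $\theta$ follows an attempted increase that is at least as large, so $\theta^s=\theta\ge1-\epsilon_f/2$ forever. Its normalized size is asymptotically at least $(1-\epsilon_f/2)/2$, however small $x$ is.

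### B. Proof Sketch of Main Results

The static analysis bounds the effect of rounding a pair up to a grid. The dynamic analysis shows that the maximum of (2) stays $O(\rho^2)$ and that the weights move slowly. A stage then contributes expected error $O(D\sqrt{1+\log K})$, despite the delayed feedback. Summing over stages gives Theorem 2(a).

For Theorem 1(a), regularity makes every scout settle on a good pair. For part (b), steadiness makes the sets $E_k$ eventually nested, so the anchors converge.

The lower bounds hide $\theta$ by bisection. In Theorem 2(b), each bisection step also offers hits at a storage price that increases with the algorithm's current hit deficit. The Appendix contains the full proofs.

## V. Implementation of b-TTL

The maximizer of (2) satisfies
$$p_i\propto\exp\Big(-\frac{\langle r,G_t(i)\rangle+\rho M_t(i)}{8D^2}\Big),\qquad r=Q_t-p\cdot G_t .$$
This is a fixed-point equation for $r\in\mathbb R^2$. Its Jacobian is $\mathrm{Cov}_p(G_t)/(8D^2)$, which has norm at most $1/2$, so iteration converges geometrically. Our analysis uses the exact maximizer.

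A stage can have $O(N^2)$ candidates, so b-TTL costs much more than the constant-time update of f-TTL. If only Theorem 1(a) is wanted, one can omit the local stages and take $P_k(\varepsilon)=\{\sigma_k(\varepsilon)\}$. The same proof applies, and this variant is deterministic and follows only $O(\log n)$ pairs. We have not evaluated either version on production traces.

## VI. Related Work

**TTL-based caching.** The closest work is [1], from which we take the policy class, the normalized size and the notion of feasibility. Timers have also been tuned to maximize utility under stationary requests [2], [3], and to minimize the sum of storage and miss costs [4]. Carlsson and Eager [5] give worst-case bounds for such a combined cost. Tanvir and Kesidis [6] study empirically the capacity needed for a hit rate target. These works do not give a guarantee for two prescribed targets on individual sequences.

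**Long-run targets on arbitrary sequences.** Online conformal prediction attains one long-run target by updates similar to that of d-TTL [7], [8]. Feldman et al. [9] treat several risks. They attain all of them exactly under an added condition that the parameters are not driven to opposite extremes. In a cache, a hit deficit and a size excess push the timers in opposite directions.

**Online learning with long-term constraints.** Mannor, Tsitsiklis and Yu [10] showed that one cannot in general match a comparator that satisfies its constraint only over the whole horizon. Later work limits the comparator's violation on windows or intervals [11]–[13], or its deviation from an even spending pace [14]. Our discrepancy is a two-sided condition of this kind.

For convex constraints with immediate feedback, Sinha and Vaze [13] obtain violation $O(P^{1/3}T^{2/3})$ over $T$ rounds when the comparator's violation is $P$. In our scale this is $\varepsilon^{1/3}$ per round. Theorem 2 gives the order $\varepsilon\sqrt{\log(1/\varepsilon)}$ for TTL caches, whose payoffs are delayed and discontinuous in the parameters.

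**Techniques.** Squared-distance potentials for vector payoffs go back to Blackwell [15]. Entropy regularization and doubling are standard [16]. The scouts use Gold's identification by enumeration [17]. Handling delay through slowly changing decisions follows [18], and hiding a threshold by bisection is the classical argument from mistake-bound learning [19].

## VII. Conclusions

With sublinear backlog, an adaptive TTL cache can meet any hit rate and size targets that a regular fixed pair meets. For Markov renewal traffic with a locally bounded density, it does so with error $O(n^{-1/2}\log^2n)$ and convergent TTLs. It remains open whether the rates can be obtained with constant work per request, and whether the lower bound of Theorem 2(b) holds for byte hit rate.

## References

[1] S. Basu, A. Sundarrajan, J. Ghaderi, S. Shakkottai, R. Sitaraman, "Adaptive TTL-based caching for content delivery," *IEEE/ACM Trans. Networking*, 2018. arXiv:1704.04448.

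[2] M. Dehghan, L. Massoulié, D. Towsley, D. Menasché, Y. C. Tay, "A utility optimization approach to network cache design," *INFOCOM*, 2016.

[3] N. K. Panigrahy, J. Li, D. Towsley, C. V. Hollot, "Network cache design under stationary requests: Exact analysis and Poisson approximation," arXiv:1712.07307.

[4] D. Carra, G. Neglia, P. Michiardi, "Elastic provisioning of cloud caches: A cost-aware TTL approach," arXiv:1802.04696.

[5] N. Carlsson, D. Eager, "Worst-case bounds and optimized cache on $M$th request cache insertion policies under elastic conditions," arXiv:1812.07264.

[6] R. Tanvir, G. Kesidis, "Performance and cost-aware cache provisioning," arXiv:2608.09820.

[7] I. Gibbs, E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[8] A. Angelopoulos, R. F. Barber, S. Bates, "Online conformal prediction with decaying step sizes," *ICML*, 2024.

[9] S. Feldman, L. Ringel, S. Bates, Y. Romano, "Achieving risk control in online learning settings," arXiv:2205.09095.

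[10] S. Mannor, J. Tsitsiklis, J. Y. Yu, "Online learning with sample path constraints," *JMLR*, 2009.

[11] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," *ICML*, 2019.

[12] Q. Liang, E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672.

[13] A. Sinha, R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," *NeurIPS*, 2024. arXiv:2310.18955.

[14] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[16] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[17] E. M. Gold, "Language identification in the limit," *Information and Control*, 1967.

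[18] J. Langford, A. Smola, M. Zinkevich, "Slow learners are fast," *NIPS*, 2009.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Machine Learning*, 1988.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

## Appendix: Proof of Main Results

We use the maximal form of Hoeffding's inequality [20]. If $\xi_1,\dots,\xi_n$ are independent and each lies in an interval of length $a$, then
$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{j\le m}(\xi_j-\mathbb E\xi_j)\Big|\ge x\Big)\le2e^{-2x^2/(na^2)}.\tag{4}$$

### A. Static Analysis

**Lemma 1.** *Let $\delta$ be a level, and let $\pi'\in\Theta_\delta$ be obtained by rounding both coordinates of $\pi\in\Theta$ up. Then*
$$\Delta_k(\pi')\le\Delta_k(\pi)+\delta N+2\Gamma_{2N}(\pi,\delta).$$

*Proof.* Call $l$ exceptional if $X_{pre}(l)$ or $X_{suc}(l)$ is at most $1$ and lies in $(\theta,\theta+\delta]\cup(\theta^s,\theta^s+\delta]$. A finite $X_{pre}(l)$ equals $X_{suc}$ of the previous request for the same object. So $I_k$ contains at most $2\Gamma_{2N}(\pi,\delta)$ exceptional requests, and for each of them $|g_l(\pi')-g_l(\pi)|\le1$.

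At any other request, the two pairs use the same case of the timer rule and earn the same hit credit. Their residence times differ by at most $\delta$. Summing over an interval proves the claim. ∎

### B. Dynamic Analysis

**Lemma 2.** *The maximizer of (2) is unique. If a stage takes $T$ requests, then for all $1\le t\le T$,*
$$\Big|\sum_{j\le t}p_j\cdot g_j\Big|\le42\rho,\qquad\|p_{t+1}-p_t\|_1\le7\rho/D^2 .$$

*Proof.* Since $D\ge\sqrt N$, we have $T\le D^2$ and $1\le D\le\rho$. The sum $G_t(i)$ stops changing once its norm exceeds $D$, so $|G_t(i)|\le D+1\le2D$.

**Concavity.** Let $\sum_iy_i=0$. At an interior point $p$ of the simplex, the second derivative of $\Phi_t$ in direction $y$ is
$$\Big|\sum_iy_iG_t(i)\Big|^2-8D^2\sum_i\frac{y_i^2}{p_i}\le-4D^2\|y\|_1^2,\tag{5}$$
because $\sum_iy_i^2/p_i\ge\|y\|_1^2$ by Cauchy–Schwarz. The maximizer is therefore unique. It is interior, since the entropy has infinite inward slope at the boundary.

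**One step.** Let $V_t=\max_p\Phi_t(p)$, so that $V_0=8D^2\log K\le8\rho^2$. The definitions of $Q_t$ and $\Lambda_t$ give
$$r_t:=Q_{t-1}-p_t\cdot G_{t-1}=Q_t-p_t\cdot G_t,\qquad \Lambda_{t-1}-p_t\cdot M_{t-1}=\Lambda_t-p_t\cdot M_t.$$
Hence $\Phi_t(p_t)=\Phi_{t-1}(p_t)=V_{t-1}$, and
$$\partial_i\Phi_t(p_t)-\partial_i\Phi_{t-1}(p_t)=-\langle r_t,z_t(i)\rangle-\rho\,d_t(i).$$
The right side has absolute value at most $\beta_t:=|r_t|+\rho$. The derivative of $\Phi_{t-1}$ at $p_t$ vanishes along the simplex. Taylor's formula and (5), with $y=p_{t+1}-p_t$, give
$$0\le V_t-V_{t-1}\le\beta_t\|y\|_1-2D^2\|y\|_1^2 .$$
It follows that
$$\|p_{t+1}-p_t\|_1\le\frac{\beta_t}{2D^2},\qquad V_t-V_{t-1}\le\frac{\beta_t^2}{8D^2}.\tag{6}$$

**Induction.** Some candidate $i^*$ is active at step $T$, so $M_t(i^*)=0$ for all $t\le T$. Evaluating $\Phi_t$ at the point mass on $i^*$ gives
$$V_t\ge\tfrac12|Q_t-G_t(i^*)|^2+\rho\Lambda_t .$$
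Thus $V_t\le32\rho^2$ implies $|Q_t|\le8\rho+2D\le10\rho$ and $\Lambda_t\le32\rho$.

Suppose $V_j\le32\rho^2$ for all $j<t$. Then $\beta_j\le|Q_{j-1}|+2D+\rho\le13\rho$ for all $j\le t$. By (6) and $t\le D^2$,
$$V_t\le8\rho^2+\tfrac{169}{8}\rho^2<32\rho^2 .$$
So these bounds hold for every $t\le T$. The second claim now follows from (6). For the first, $|\sum_{j\le t}p_j\cdot g_j|\le|Q_t|+\Lambda_t\le42\rho$. ∎

**Lemma 3.** *Every initial segment $I$ of a stage satisfies $|\sum_{l\in I}\mathbb E\,g_l(\pi(l))|\le60\rho$.*

*Proof.* By Lemma 2 and $|g_l|\le1$, it suffices to show that the sum of $\|p^{(l)}-p^{(l-b(l))}\|_1$ over the stage is at most $18\rho$. Let the stage begin at $l_0$. Its total backlog is at most $2D^2$.

A request with $l-b(l)\ge l_0$ contributes at most $7\rho\,b(l)/D^2$. These requests contribute at most $14\rho$ in total.

Suppose there are $m$ other requests. Each has $b(l)\ge l-l_0+1$, so $m(m+1)/2\le2D^2$ and $m\le2D$. Each contributes at most $2$, which adds at most $4\rho$. ∎

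**Lemma 4.** *Let $\varepsilon\ge\eta_k$ be a level. Suppose that $\sum_{l\in I_k}b(l)\le2(\varepsilon N)^2$ and that some $\pi\in P_k(\varepsilon)$ has $\Delta_k(\pi)\le\varepsilon N$. Then (3) holds with probability at least $1-4e^{-2k^2}$.*

*Proof.* If the global stage of level $\varepsilon$ is reached, it never closes. A stage with tolerance $\varepsilon'N$ has $K\le4(\varepsilon')^{-4}$ candidates, so its parameter satisfies $\rho\le2N\psi(\varepsilon')$.

We have $\psi(2^{-i}\varepsilon)\le2^{-i}(1+i)\psi(\varepsilon)$. By Lemma 3, the global stages therefore contribute at most $480N\psi(\varepsilon)$ to the norm of the expected sum over any initial segment of $I_k$. The local stages contribute at most $120q_kN\psi(\eta_k)=O(k^2\sqrt N)$.

The planned distributions are determined by the request sequence, so the vectors $g_l(\pi(l))$ are independent. Apply (4) to each coordinate with $a=1/2$ and $x=k\sqrt N/2$. With probability at least $1-4e^{-2k^2}$, all partial sums are within $k\sqrt N$ of their means. ∎

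**Proof of Theorem 2(a).** We have $\varepsilon\ge\eta_k$ and $\Theta_{\varepsilon^2}\subseteq P_k(\varepsilon)$, so Lemma 4 applies. ∎

**Proof of Theorem 1(a).** Let the regular pair $\pi^*$ attain the target. By (1), $\Delta_k(\pi^*)=o(N)$. Fix a level $\varepsilon$, and choose a level $\delta$ with
$$\delta+4\limsup_n\Gamma_n(\pi^*,\delta)/n<\varepsilon .$$
Lemma 1 gives a dyadic pair $\pi'$ with $\Delta_k(\pi')\le\varepsilon N$ for all large $k$.

If the pointer of level $\varepsilon$ advanced infinitely often, it would reach $\pi'$ in an arbitrarily late epoch and then stop, a contradiction. So it advances finitely often. Since $\eta_k\to0$, this means that $\Delta_k(\sigma_k(\varepsilon))\le\varepsilon N$ for all large $k$. Also $\sum_{l\in I_k}b(l)=o(N^2)$.

By Lemma 4 and Borel–Cantelli, a.s. (3) holds for all large $k$. Summing over epochs gives $\limsup_n|S_n|/n\le2C\psi(\varepsilon)$ a.s. Let $\varepsilon\to0$ along the levels and apply (1). ∎

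**Proof of Theorem 1(b).** Let $\pi^*$ be steady. For large $k$ we have $\eta_kN\ge k\sqrt N$ and $\eta_k^2\le4k^2/N\le(2N)^{-1/2}$. By Lemma 1, rounding $\pi^*$ up to $\Theta_{\eta_k^2}$ gives a pair with discrepancy $o(k\sqrt N)$. The total backlog in $I_k$ is $o(k^2N)$. Hence, for all large $k$, epoch $k$ is $\eta_k$-feasible and $\pi^*\in F_k$.

**Rate.** Apply Lemma 4 with $\varepsilon=\eta_k$, use Borel–Cantelli, and sum over epochs. This gives $|S_n|=O(\sqrt n\log^2n)$ a.s., and (1) gives the stated rate.

**Convergence of the TTLs.** After any sufficiently late reset, $\pi^*$ belongs to all later sets $E_k$, so no further reset occurs. Thus there are finitely many resets, and the sets $E_k$ are eventually decreasing. The numbers $\min\gamma^{-1}(E_k)$ are then nondecreasing and bounded. By continuity of $\gamma$, the anchors $a_k$ converge.

For large $k$ we have $a_{k+1}\in E_k\subseteq F_k$. So some $\pi\in\Theta_{\eta_k^2}$ with $\Delta_k(\pi)\le\eta_kN$ lies within distance
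$$\zeta_k=\|a_{k+1}-a_k\|_\infty+\eta_k^2$$
of $a_k$, and $\zeta_k\to0$. The first local stage of radius at least $\zeta_k$ never closes if it is reached. All planned distributions of epoch $k$ are therefore supported within $\zeta_k+1/q_k$ of $a_k$. Since $l-b(l)\to\infty$, it follows that $\pi(l)\to\lim_ka_k$. ∎

### C. Discrete Clocks, Stationary Traffic and Markov Traffic

**Proof of Corollary 1.** Let $\pi=(\theta,\theta^s)$ attain the target. We check the hypotheses of Theorem 1.

**Case 1.** Only finitely many values of $X_{suc}$ in $[0,1]$ are possible. Hence $\Gamma_n(\pi,\delta)=0$ for all $n$ once $\delta$ is small.

**Case 2.** By the ergodic theorem, for each level $\delta$ the ratio $\Gamma_n(\pi,\delta)/n$ converges a.s. to a limit of at most
$$\mathbb P\big(X_{suc}(1)\in(\theta,\theta+\delta]\cup(\theta^s,\theta^s+\delta]\big).$$
These sets decrease to the empty set as $\delta\downarrow0$, so $\pi$ is a.s. regular. The averages of $\min\{A(l+1)-A(l),1\}$ have a positive limit. Thus $A(n)-A(\lfloor\alpha n\rfloor)\to\infty$ for every $\alpha\in(0,1)$, which gives $b(n)=o(n)$.

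**Case 3.** All bounds below hold a.s. By the ergodic theorem for the chain, the $n$th request of our type has index $O(n)$ among all requests.

*Backlog.* Let $X$ be an inter-arrival time. The probability that $j$ consecutive inter-arrival times sum to at most $1$ is at most $e\,(\mathbb Ee^{-X})^j$, and $\mathbb Ee^{-X}<1$. Borel–Cantelli gives $b(n)=O(\log n)$.

*Rare objects.* No two requests are exactly one time unit apart. So only $O(\sqrt n)$ of the first $n$ requests are rare with $X_{pre}\le1$. If $l\le n$ has $X_{suc}(l)\le1$, its successor $l'$ satisfies $l'-b(l')\le n$, and so $l'\le2n$ for large $n$. Hence only $O(\sqrt n)$ of the first $n$ requests are rare with $X_{suc}\le1$. All remaining rare requests have the same vector $g_l(\pi)$ and do not count in $\Gamma_n$.

*Regularity.* By the strong Markov property, the successive inter-request times $U_1,U_2,\dots$ of a recurring object are i.i.d. Its contribution to $\Gamma_n(\pi,\delta)$ is at most the number of $U_1,\dots,U_n$ that lie in the set defining $\Gamma_n$. There are finitely many recurring objects, so the law of large numbers gives regularity as in case 2. Theorem 1(a) applies.

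*Fluctuations.* For $j\ge2$, the vector $g_l(\pi)$ at the $j$th request for a recurring object is a fixed bounded function of $(U_{j-1},U_j)$. Apply (4) separately to odd and even $j$, and use Borel–Cantelli. The sum over the object's first $m$ requests is then $m$ times a constant vector, plus $O(\sqrt{m\log m})$.

The chain observed only on the states of our type is finite and irreducible. By the law of the iterated logarithm for such chains, its visit counts after $n$ steps differ from $n$ times the stationary probabilities by $O(\sqrt{n\log n})$. Together with the bound for rare objects, this gives
$$\sum_{l\le n}g_l(\pi)=n\mu+O(\sqrt{n\log n})$$
for a constant vector $\mu$. Feasibility and (1) force $\mu=0$.

*Steadiness.* Suppose $f$ is bounded on $[0,1]$. Each $U_j$ is one inter-arrival time plus an independent nonnegative variable, so its density on $[0,1]$ has the same bound. The contribution of each recurring object to $\Gamma_n(\pi,n^{-1/2})$ is therefore at most a binomial variable with $n$ trials and mean $O(\sqrt n)$. By (4) and Borel–Cantelli, it is $O(\sqrt{n\log n})$. So $\pi$ is steady, and Theorem 1(b) applies. ∎

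### D. Lower Bounds

**Proof of Proposition 1.** We build a random sequence of sessions, separated by pauses of length $2$. Each session uses a new object of unit size. Maintain an interval $[a,a')$, initially $[1/2,2/3)$, and let $x$ be its current midpoint.

A session begins with one request. With probability $1/4$, a second request follows after time $x$. Given a second request, with probability $1/4$ a third follows after a further time $1-x$. After a session with three requests set $a=x$, and after a session with two requests set $a'=x$.

Almost surely both updates occur infinitely often, and the interval shrinks to a point $\theta$. This point satisfies $x\le\theta$ in every session with three requests, and $x>\theta$ in every session with two.

In a session with three requests, the pair $(\theta,0)$ earns one hit and has total residence $1-x+\theta$, which tends to $1$. In other sessions it caches nothing. Sessions have mean length $21/16$, and a fraction $1/16$ of them have three requests. So a.s. the pair $(\theta,0)$ attains $(1/21,1/21)$ on the realized sequence.

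Now consider any online timer algorithm at any request. Given the past, the object returns with probability at most $1/4$, and it can return only after a known time $y\ge1/3$. A timer below $y$ earns no hit. A timer of at least $y$ incurs residence at least $1/3$. Thus the expected residence is at least $4/3$ times the expected hit credit.

By bounded convergence, the averages of these two quantities cannot both tend to $1/21$ a.s. Fubini's theorem and (1) give a fixed sequence with the stated properties. ∎

**Proof of Theorem 2(b).** Set
$$J=\log_2(1/\varepsilon),\qquad B=\lfloor c_0\varepsilon N\rfloor,\qquad R=B\sqrt J,$$
where $c_0>0$ is a small absolute constant. Outside epoch $k$, all requests are for new objects and are spaced $2$ apart.

**Blocks.** Epoch $k$ consists of blocks. Each uses new objects and is separated from all other requests by pauses of length $2$. There are three kinds:

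- A *cold block* requests distinct objects of a common size $w\in\{1/2,1\}$, spaced $2$ apart.
- A *hot block* repeatedly requests one object of size $w\in\{1/2,1\}$, at spacing $x=1/8$.
- A *test block* requests one object $B$ times, at a spacing $x\in(1/2,1)$. The size is $w=\lambda/x$ for a *price* $\lambda\in[1/4,1/2]$.

Hot blocks are labeled *kept* and cold blocks *dropped*. Each test block receives one of these labels below. A request in a kept block has *nominal* hit credit $1$ and nominal residence $x$. In a dropped block, both are $0$.

Substituting the nominal values into $2g_l$ defines a nominal vector. Let $Z$ be the running sum of these vectors over the epoch. Cold and hot requests have nominal vectors $(1/2,-w/16)$ and $-(1/2,-w/16)$. The two sizes give linearly independent vectors. By rounding the coordinates of $-Z$ in this basis, we can restore $|Z|\le1$ with at most two hot or cold blocks, of total length $O(|Z|+1)$.

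For the blocks built so far, define

- $u$ as the nominal hits minus the algorithm's expected hits;
- $v$ as the algorithm's expected size-weighted residence minus the nominal size-weighted residence.

Then
$$2\,\mathbb E\sum_lg_l(\tau(l))=Z+(u,v).\tag{7}$$
The algorithm's behavior in a block does not depend on later blocks or on the labels, even if it is told $X_{suc}$. We may therefore choose blocks and labels using these expectations, and the resulting sequence is deterministic.

**Construction.** Let $\varphi(0)=0$, and let $\varphi'(u)$ be $3/8+u/(16R)$ clipped to $[1/4,1/2]$. Thus $\varphi$ is quadratic on $[-2R,2R]$.

Start with the interval $[a,a')=[1/2,1)$. Perform up to $J$ rounds, stopping early if $|u|>R$ before a round. Each round has three steps:

1. Append a test block with spacing $x=(a+a')/2$ and price $\lambda=\varphi'(u)$.
2. If the algorithm's expected number of hits in it is at most $B/2$, label it kept and set $a=x$. Otherwise label it dropped and set $a'=x$.
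3. Append at most two blocks to restore $|Z|\le1$.

The rounds use $O(JB)$ requests. Since $\varepsilon J\le1$, this is at most $N$ for small $c_0$.

Fill the rest of the epoch with pairs consisting of a hot block and a cold block, of equal length and with unit sizes. All these blocks have length $B$, except that the last pair may be shorter. Add one cold request if parity requires it. Then $|Z|=O(B)$ throughout, and $|Z|\le2$ at the end.

**Feasibility.** Let $\theta$ be the final value of $a$. It is a multiple of $\varepsilon/2$, so $\pi=(\theta,0)\in\Theta_{\varepsilon^2}$. Kept blocks have $x\le\theta$, and dropped test blocks have $x>\theta$. Hence $2g_l(\pi)$ equals the nominal vector, except at the first and last requests of kept blocks.

There are $O(J+N/B)$ blocks, so
$$\Delta_k(\pi)=O(B+J+N/B).$$
The first term is at most $\varepsilon N/2$ for small $c_0$. The others are $O(1/(c_0\varepsilon))$, which is at most $\varepsilon N/2$ for large $k$ because $\varepsilon^2N\ge k^2$. Also $b(l)\le8$, so the total backlog is at most $8N\le2(\varepsilon N)^2$. The epoch is therefore $\varepsilon$-feasible.

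**The algorithm's error.** Write $\Delta u$ and $\Delta v$ for the changes over one block. In a hot or test block, every hit costs size-weighted residence $wx$, so $\Delta v\ge-wx\,\Delta u$. In a hot block, $\Delta u\ge0$ and $wx\le1/8$. In a cold block, $\Delta u=0$ and $\Delta v\ge0$. Since $\varphi'\ge1/4$, none of
$$u,\qquad v+u/8,\qquad\Psi:=v+\varphi(u)$$
decreases over a hot or cold block.

A test block starts with $|u|\le R$, and its label ensures $B/2\le|\Delta u|\le B\le R$. Therefore
$$\Delta\Psi\ge\varphi(u+\Delta u)-\varphi(u)-\varphi'(u)\Delta u=\frac{(\Delta u)^2}{32R}\ge\frac{B^2}{128R}.$$
In particular, $\Psi\ge0$ after every block. There are three cases.

- *All $J$ rounds are performed.* At the end of the epoch, $v+\max\{u,0\}/2\ge\Psi\ge R/128$. Hence $\max\{u,v\}\ge R/192$.
- *The rounds stop with $u>R$.* This inequality persists to the end.
- *The rounds stop with $u<-R$.* Then $v\ge-\varphi(u)\ge-u/4$, so $v+u/8>R/8$. This persists to the end, where it gives $\max\{u,v\}\ge R/9$.

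In each case, (7) shows that some coordinate of $\mathbb E\sum_{l\in I_k}g_l(\tau(l))$ is at least $R/384-1$. Since $\log(e/\varepsilon)\le2J$, this is at least $cN\psi(\varepsilon)$ for large $k$. ∎
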